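# The Information–Recovery Tradeoff Is a Counting Bound: Simplifying the Proof via Posterior Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A tool agent that overflows its context window must choose blocks to archive, and each wrong choice has to be undone later. Xu, Li and Zhang bound this cost in terms of what the agent knows about its own context. Their proof goes through Fano's inequality for list decoding, and the usual alternatives go through inequalities for Kullback–Leibler divergence. We give a proof that needs neither. Cutting $\kappa$ of the agent's $n$ posterior probabilities into $\lceil n/\kappa\rceil$ equal pieces leaves fewer than $2n$ outcomes, and the lower bound follows because their entropy is at most $\log 2n$. We recover the whole theorem with its original constants. A graded version of the same cut determines the optimal information rate to within two bits.

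## 1 Introduction

Long-running language agents fill their prompts with tool outputs and must periodically move some of them to an archive. Xu, Li and Zhang [1] model this step as a search. One of $n$ blocks is bulky and expendable, and an agent that misses it evicts up to $\kappa$ useful blocks instead. Their main theorem says that avoiding a fixed fraction of this cost takes on the order of $\log(n/\kappa)$ bits of information about the bulky block.

Known arguments for such a bound fall into two families. The first, used in [1], introduces an error indicator, expands a joint entropy by the chain rule, and bounds three terms separately [2, 3]. The second compares the true law with a reference law, using data processing, a variational formula, or a specially chosen convex function [4–7].

We change the distribution instead. *Posterior splitting* subdivides the outcomes that the agent tries first. Each unit of probability on those outcomes gains at least $\log(n/\kappa)$ bits of entropy, while the number of outcomes at most doubles. The agent's posterior falls only $I$ bits short of maximal entropy on average, so the average gain is at most $I+1$ bits. This is the whole argument.

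Our contributions are as follows.

- We prove the lower bound of [1, Theorem 1] with one application of the fact that $N$ outcomes carry at most $\log N$ bits.
- We derive the theorem's remaining claims, including the bucket upper bound, in a few more lines.
- Separately, we sharpen the order-wise match between the two bounds to a match within two bits.

## 2 Methodology

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $[x]_+=\max\{x,0\}$.

### 2.1 Problem Setup

The model is that of [1].

**Definition 1 (Make-room instance).** Among $n$ blocks, one is *bulky*, with size $L$ and uniformly random index $J^\star\in[n]$. The others are *load-bearing*, with size $\ell=L/\kappa$ for an integer $\kappa\ge2$. The agent archives blocks until it has freed at least $L$ tokens. All load-bearing blocks will be queried afterwards, and the bulky block will not.

**Definition 2 (Interface and policy).** An *interface* is an arbitrary observation $Y$, and its *rate* is $I=I(J^\star;Y)$. A *policy* is an ordering of the blocks that depends measurably on $(Y,U)$, where the random seed $U$ is independent of $(J^\star,Y)$. The *full ledger* is the interface that lists all block sizes.

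Write $\tau$ for the position of $J^\star$ in the ordering. Archiving stops at the bulky block or after $\kappa$ other blocks, whichever comes first. The number of load-bearing blocks archived is therefore
$$Z=\min(\tau-1,\kappa).$$

### 2.2 Posterior Splitting

**The size bound.** Let $H(q)=\sum_i q_i\log(1/q_i)$, with zero entries omitted. The only information inequality that our proof uses is
$$H(q)\le\log N\qquad\text{for a probability vector $q$ with at most $N$ entries.}\tag{1}$$
It holds by concavity of the logarithm: $H(q)\le\log\sum_{q_i>0}q_i\cdot q_i^{-1}\le\log N$.

**The split.** Replace an entry $x$ of a probability vector by $m$ entries equal to $x/m$. This adds $m-1$ entries and exactly $x\log m$ bits of entropy, because
$$m\cdot\frac xm\log\frac mx=x\log\frac1x+x\log m.\tag{2}$$

### 2.3 Theory: One Split Gives the Tradeoff

**Theorem 1 (Information–recovery tradeoff [1]).** *Let $2\le\kappa<n/2$ and $\nu=\log\frac{n-\kappa}{\kappa}$.*

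*(i) For every interface of rate $I$ and every policy,*
$$\mathbb E[Z]\ \ge\ \kappa\left[1-\frac{I+1}{\nu}\right]_+ .$$
*An agent that answers all later queries correctly restores at least $\mathbb E[Z]$ blocks in expectation.*

*(ii) With the full ledger, $Z=0$ is achievable. If $(I+1)/\nu\to0$, then $\mathbb E[Z]/\kappa\to1$.*

*(iii) Let $\delta\in(0,1)$. If $\mathbb E[Z]\le\delta\kappa$, then $I\ge(1-\delta)\nu-1$. Conversely, a balanced-bucket interface achieves $\mathbb E[Z]\le\delta\kappa$ with*
$$I\ \le\ \log\min\Big\{n,\Big\lceil\frac{n}{2\delta\kappa}\Big\rceil\Big\}\ \le\ \nu+1+\log\frac1\delta .$$
*For fixed $\delta$, the necessary and sufficient rates are thus both $\Theta(\nu)$ as $\nu\to\infty$.*

Both constants in (i) come from counting. The denominator reflects how many pieces each early block is cut into, and the $+1$ pays for doubling the number of outcomes. Appendix A contains the complete proof.

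## 3 Analysis

**What makes the proof simpler?** The proof in [1] sums tail probabilities over $\kappa$ nested lists. Markov's inequality removes that sum, and this shortcut is standard (see [8, Remark 2]). The fair comparison is therefore with short known proofs of the remaining step, an upper bound on $\Pr[\tau\le\kappa]$.

| Route | Auxiliary objects | Estimates |
|---|---|---|
| List Fano [1–3] | Error indicator; two chain-rule expansions | Three entropy bounds: indicator, list, complement |
| Bernoulli reduction [4, 5] | Reference law; divergence; binary divergence | Data processing, then a binary-entropy bound |
| Variational formula, as in [6] | Reference law; divergence; tilt parameter | The variational inequality, then an exponential moment |
| Convex function [7] (single guess) | Likelihood ratios; truncation of $u\ln u-u+1$ | Jensen, a maximum bounded by a sum, two pointwise bounds |
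| **Posterior splitting** | **One subdivided vector** | **Bound (1), once** |

No work is hidden in (1). It has a one-line proof, and the first route already uses it three times.

**Does the split also give the paper's other lower bound?** Yes. In [1, Proposition 1], a state $R$ with $H(R)\le B$ is used to guess a uniformly chosen one of $N$ independent uniform $k$-bit strings $X_i$. The derivation of (3) in Appendix A also works for $\kappa=1$. With $n=2^k$, it shows that the guess for $X_i$ succeeds with probability at most $(I(X_i;R)+1)/k$. Independence and subadditivity of entropy give $\sum_iI(X_i;R)\le H(R)\le B$, as in [1]. Averaging over $i$ yields their bound $B/(Nk)+1/k$.

**How sharp can splitting be?** Let $I^*(\delta)$ be the infimum of the rates at which some interface and policy achieve $\mathbb E[Z]\le\delta\kappa$. Theorem 1 places $I^*(\delta)$ between roughly $(1-\delta)\nu$ and $\nu$. The gap closes if we cut earlier blocks more finely than later ones and sometimes withhold the bucket label.

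**Proposition 2 (The optimal rate within two bits).** *Let $2\le\kappa<n/2$, and put $\mu=\log(n/\kappa)$, $b=\lceil\kappa/\mu\rceil$ and $\lambda=\log(n/b)$. For $\frac1{2\mu}\le\delta<1$,*
$$(1-\delta)\lambda-\log3\ \le\ I^*(\delta)\ \le\ (1-\delta)\lambda+2 .$$
*In particular, $I^*(\delta)\sim(1-\delta)\nu$ for fixed $\delta\in(0,1)$ as $\nu\to\infty$.*

So the coefficient $1-\delta$ in the lower bound of [1] is the right one. The proof is in Appendix B, and Theorem 1 does not depend on it.

## 4 Related Work

**Context management.** The model, Theorem 1, the bucket interface, and the observation that overflow feedback does not help are all due to Xu, Li and Zhang [1].

**Fano-type inequalities.** The list form of Fano's inequality is usually credited to Ahlswede, Gács and Körner [2]; Raginsky and Sason [3, Appendix 3.E] present the indicator proof. Han and Verdú [4] and Gerchinovitz, Ménard and Stoltz [5] argue by data processing. Up to rounding, our inequality (3) is a case of [5, Proposition 4], so our contribution there is the proof and not the inequality. Baraud [7] is closest in aim. His short proof treats a single guess, and its additive constant of $1-1/n$ nats exceeds one bit for $n\ge4$.

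**Splitting outcomes.** Subdividing outcomes into equally likely parts goes back to Shannon's characterization of entropy [9, Appendix 2]. Diakonikolas and Kane [10, Definition 2.4 and Proposition 2.7] use split distributions on at most $2n$ points for identity testing, and Goldreich [11] develops that reduction further. We borrow this operation and apply it to the posterior. Combined with (1), it amounts to Gibbs' inequality for a rational reference distribution. We know of no earlier derivation of a Fano bound in this form, though an argument this short may be folklore. In Proposition 2, the geometric weights follow Massey's guessing bound [12], and withholding the label is ordinary time sharing.

## 5 Conclusion

The information–recovery tradeoff follows from counting the outcomes of one subdivided posterior. The argument keeps the original constants, applies to arbitrary observations and randomized policies, and extends to a two-bit estimate of the optimal rate.

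## Appendix A. Proof of Theorem 1

Part (A) proves the lower bound, part (B) reads off its consequences, and part (C) gives the construction.

**(A) Lower bound.** Let $p_t=\Pr[\tau=t\mid Y,U]$ for $t\in[n]$. Since $U$ is independent of $(J^\star,Y)$, the vector $p$ is the posterior of $J^\star$ given $Y$, listed in archive order. By the definition of mutual information, $\mathbb E[H(p)]=\log n-I$.

Split each of $p_1,\dots,p_\kappa$ into $m=\lceil n/\kappa\rceil$ equal parts. The new vector has $n+\kappa(m-1)<2n$ entries, so (1) and (2) give
$$H(p)+(p_1+\dots+p_\kappa)\log m\ \le\ \log 2n .$$
Taking expectations,
$$\Pr[\tau\le\kappa]\,\log m\ \le\ I+1.\tag{3}$$
Now $\log m\ge\nu>0$, and $Z=\kappa$ whenever $\tau>\kappa$. Hence
$$\mathbb E[Z]\ \ge\ \kappa\Pr[\tau>\kappa]\ \ge\ \kappa\left[1-\frac{I+1}{\nu}\right]_+ .$$

**(B) Consequences.** Each of the $Z$ archived load-bearing blocks is queried, so a correct agent restores all of them, however it groups its reads. The full ledger lets the agent put $J^\star$ first, which gives $Z=0$. Finally, (A) and $Z\le\kappa$ give
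$$0\ \le\ 1-\frac{\mathbb E[Z]}{\kappa}\ \le\ \frac{I+1}{\nu}.$$
This proves the limit in (ii) and the necessary rate in (iii).

**(C) Balanced buckets.** Let $M=\lceil n/(2\delta\kappa)\rceil$ and $Y=J^\star\bmod M$. The residue classes in $[n]$ differ in size by at most one. Archive the reported class first, in increasing order. Only $J^\star-M,\,J^\star-2M,\dots$ precede $J^\star$, so
$$\mathbb E[Z]\le\frac{\mathbb E[J^\star-1]}{M}=\frac{n-1}{2M}<\delta\kappa .$$
By (1), $I=H(Y)\le\log\min\{n,M\}$. Since $n>2\kappa$, we have $M\le n/(\delta\kappa)\le2^{\nu+1}/\delta$. This completes (iii). ∎

*Remark (Adaptive and batch agents).* As in [1], the bound covers agents that archive in batches and see after each batch whether overflow remains. Until overflow clears, that feedback never changes, so $(Y,U)$ determines the sequence of batches. Concatenate them and append any unused blocks to obtain an ordering. The agent archives an initial segment of this ordering that frees at least $L$ tokens. Every such segment contains at least $\min(\tau-1,\kappa)$ load-bearing blocks, so (A) applies.

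## Appendix B. Proof of Proposition 2

Since $\mu>1$, we have $\kappa/\mu\le b\le\kappa$. Therefore
$$\mu\le\lambda\le\mu+\log\mu\le2\mu,\qquad \lambda b\ge\kappa.\tag{4}$$

**Step 1: a graded split.** Take $p$ as in Appendix A. For $t\le\kappa$, split $p_t$ into $\lceil w_t\rceil$ equal parts, where
$$w_t=2^{\lambda(1-(t-1)/\kappa)}\ \le\ \frac nb\,2^{-\lfloor(t-1)/b\rfloor}.$$
The inequality uses $\lambda b\ge\kappa$. Summing over groups of $b$ consecutive indices gives $\sum_{t\le\kappa}w_t\le2n$. Splitting $p_t$ adds fewer than $w_t$ entries, so the new vector has at most $3n$. By (1) and (2),
$$H(p)+\lambda\sum_{t\le\kappa}p_t\Big(1-\frac{t-1}{\kappa}\Big)\le\log3n .$$
The sum equals $\mathbb E[1-Z/\kappa\mid Y,U]$. Taking expectations gives $\lambda(1-\mathbb E[Z]/\kappa)\le I+\log3$, which proves the lower bound.

**Step 2: an occasional label.** Let $M=\lceil n/b\rceil\le2^{\lambda+1}$ and $\varepsilon=1/(2\mu)$. Each residue class modulo $M$ contains at most $b$ blocks, and $J^\star$ is uniform within its class. An agent that is told the class and archives it first has expected cost at most $(b-1)/2\le\varepsilon\kappa$.

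Independently of $J^\star$, report the class with probability $\alpha=(1-\delta)/(1-\varepsilon)\le1$, and report a blank otherwise. Then
$$\mathbb E[Z]\le\alpha\varepsilon\kappa+(1-\alpha)\kappa=\delta\kappa .$$
Using $\alpha=1-\delta+\alpha\varepsilon$ and $\varepsilon\lambda\le1$, the rate satisfies
$$I=\alpha H(J^\star\bmod M)\le\alpha(\lambda+1)\le(1-\delta)\lambda+2 .$$

**Step 3: asymptotics.** We have $\nu<\mu<\nu+1$, so (4) gives $\lambda/\nu\to1$ as $\nu\to\infty$. Any fixed $\delta>0$ eventually exceeds $1/(2\mu)$. Hence $I^*(\delta)\sim(1-\delta)\nu$. ∎

## Appendix C. Limitations

The split in Appendix A gives the form of Fano's inequality with an additive constant of one bit, which is the form Theorem 1 needs. It does not give the finer form with a binary-entropy term. Proposition 2 optimizes over all interfaces, so a particular interface of the same rate may perform worse. All results concern the make-room model and have no bearing on the experiments in [1].
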